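# Compressed Sensing with Prior Information: Exact Laws for ℓ1-ℓ1 Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mota, Deligiannis and Rodrigues bounded the number of Gaussian measurements that ℓ1-ℓ1 minimization needs when a prior estimate of the signal is available. Their bound counts each exactly correct entry of the prior, and each spurious one, as half an unknown. We ask whether this is exact and, more generally, which features of the prior affect the reconstruction. Suppose the signal–prior pairs are independent across components, and ties are broken toward the true signal. We prove that, for every matrix and noise vector, the law of the error depends on each pair only through three scalar distributions, or two when the tradeoff parameter β equals 1. These distributions can in turn be read off from the error laws. For β = 1 and random column signs, it follows that the "half" is a fair coin: the success probability equals that of Modified-CS with a random known support. For Gaussian matrices, and a prior with at least one bad component, we obtain finite-dimensional formulas. They show that β = 1 maximizes the success probability when exact and spurious entries are equally likely in every component.

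*Index Terms:* Compressed sensing, prior information, ℓ1-ℓ1 minimization, Modified-CS, distribution-free identities.

## I. INTRODUCTION

Compressed sensing (CS) recovers an $s$-sparse vector $x^\star\in\mathbb R^n$ from $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$. The classical method is basis pursuit (BP), which minimizes $\|x\|_1$ subject to $Ax=y$.

**CS with prior information.** Given a vector $w$ that resembles $x^\star$, one can instead solve the ℓ1-ℓ1 problem

$$\min_x\ \|x\|_1+\beta\|x-w\|_1\quad\text{subject to}\quad Ax=y,\tag{1}$$

with $\beta>0$. Mota, Deligiannis and Rodrigues [1] measure the quality of $w$ by counting components. Component $i$ is *good* if $x_i^\star$ lies strictly between $0$ and $w_i$. It is *bad* if $x_i^\star$ lies outside the closed interval with these endpoints. There are $h$ good and $\bar h$ bad components.

We call $i$ a *false positive* if $x_i^\star=0\ne w_i$, and an *exact match* if $x_i^\star=w_i\neq0$. Together these are the *boundary* components. Let $p$ be their number, and let $\xi$ be the number of false positives minus the number of exact matches. For Gaussian $A$ and $\beta=1$, the measurement bound of [1] is

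$$2\bar h\log\frac{n}{s+\xi/2}+\frac75\Big(s+\frac\xi2\Big)+1,\qquad\text{where}\quad s+\frac\xi2=\bar h+h+\frac p2 .$$

A boundary component thus counts as half a good one. Moreover, $\beta=1$ gives the best of the bounds in [1]. Both facts come from estimates of a Gaussian width, which leaves three questions:

- Is the factor one half exact, and is it special to Gaussian matrices?
- Which features of $(x^\star,w)$ does the reconstruction depend on?
- Does $\beta=1$ maximize the probability of success itself?

### A. Overview of Our Approach and Main Results

Viewed as a function of the error, the penalty on one component is piecewise linear. We show that the pieces of different penalties can be cut and recombined without changing the law of the minimizer. The argument uses only convexity, so it applies to every matrix.

*1) Overview of Results:* Our random models have independent components, and ties are broken toward $x^\star$.

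- We determine exactly when two models give the same error law for all matrices and noise vectors (Theorem 6).
- For $\beta=1$ and i.i.d. sign-symmetric components, the success probability on any matrix depends on the model only through $\mathbb E\bar h$ and $\mathbb E(s+\xi/2)$ (Theorem 8).
- Suppose false positives and exact matches are equally likely in every component. For Gaussian matrices, with some component surely bad, $\beta=1$ is optimal for every $m$ and $n$ (Theorem 10). For arbitrary matrices and sign-symmetric components, it minimizes the failure probability up to a factor of 2, which is sharp (Theorem 8).

*2) A Representative Result:* Modified-CS (Mod-CS) [2] with known support $T$ minimizes $\|x_{T^c}\|_1$ subject to the measurements. Let $\mathcal H$, $\bar{\mathcal H}$ and $\mathcal B$ be the sets of good, bad and boundary components. Write $x^\star_{\bar{\mathcal H}}$ for $x^\star$ with its entries outside $\bar{\mathcal H}$ set to zero.

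**Theorem 1 (Coin flips: simplified).** *Fix $(x^\star,w)$ with $\bar h\ge1$, and let $\beta=1$. Suppose the law of $A$ has a density and is invariant under sign changes of columns. Let $S$ be a uniformly random subset of $\mathcal B$, independent of $A$. Then*

$$\mathbb P\big(x^\star\text{ is the unique solution of (1)}\big)=\mathbb P\big(\text{Mod-CS with }T=\mathcal H\cup S\text{ uniquely recovers }x^\star_{\bar{\mathcal H}}\big).$$

*If i.i.d. standard Gaussian rows are added one at a time, the number $M$ of rows that (1) needs satisfies*

$$M\overset{d}{=}h+B+M_{\rm BP}(n-h-B,\ \bar h),\qquad B\sim\mathrm{Bin}(p,\tfrac12).\tag{2}$$

*Here, given $B$, $M_{\rm BP}(N,k)$ is the number of Gaussian rows that BP needs for a vector in $\mathbb R^N$ with $k$ nonzero entries.*

*3) A Numerical Example:* The introductory example of [1] has $n=1000$, $\bar h=h=11$, 48 exact matches and 6 false positives. By (2), its success curve is exactly the distribution function of $11+B+M_{\rm BP}(989-B,11)$, with $B\sim\mathrm{Bin}(54,\frac12)$. Since $\xi=-42$, Theorem 11 shows that, for each $22\le m\le999$, some $\beta>1$ is strictly better than $\beta=1$.

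### B. Outline

Section II reviews earlier work, and Section III describes the geometry of (1). Section IV states the results, Section V proves them, and Section VI concludes.

## II. RELATED WORK

Problem (1) goes back to prior-image tomography [3]. The analysis in [1] uses the Gaussian-width method of [4]. The statistical dimension locates the Gaussian phase transition to within $O(\sqrt n)$ [5], and universality extends its location asymptotically to many matrices with independent entries [6]. Support estimates are treated by Mod-CS and weighted ℓ1 minimization [2], [7], [8]. These works give bounds, recovery conditions or asymptotics. Our results are equalities in each dimension, and several hold for each individual matrix.

The closest exact results are in stochastic geometry. Wendel's theorem [9] gives distribution-free binomial probabilities under sign symmetry; see [10] for recent developments. Donoho and Tanner [11] used it to count faces of projected orthants and hypercubes. This covers uniqueness in (1) when $\beta=1$ and $\bar h=0$, where the problem is one of feasibility in a box. Once there is a bad component, the success probability depends on the law of $A$, but we show that a distribution-free *identity* remains.

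For Gaussian matrices, the law of $M_{\rm BP}$ is expressed through angles of the cross-polytope [12], so (2) can be evaluated from known formulas. An identity between convex and symmetric convex hulls of certain Poisson processes [13] is close in spirit to Corollary 9.

We have not found our main tool, Lemma 5, in the literature, but its ingredients are classical. It combines the switch relation of monotone estimation [14] with Lindeberg's device of replacing one variable at a time. Its second part reflects the additivity of the Euler characteristic on convex sets [15]. The correspondence between sign patterns and subsets in Corollary 7 resembles the outmap bijection of unique sink orientations [16].

## III. THE GEOMETRY OF ℓ1-ℓ1 MINIMIZATION

### A. Known Results and Tools

We also treat noisy data $y=Ax^\star+\eta$, through

$$\min_x\ \|x\|_1+\beta\|x-w\|_1\quad\text{subject to}\quad\|Ax-y\|_2\le\sigma,\tag{3}$$

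$$\min_x\ \|x\|_1+\beta\|x-w\|_1+\kappa\|Ax-y\|_2^2,\tag{4}$$

where $\|\eta\|_2\le\sigma$ in (3) and $\kappa>0$ in (4). Problem (1) is (3) with $\sigma=0$.

Each solution set is nonempty, compact and convex. We define the *error* as $e=\hat x-x^\star$, where $\hat x$ is the solution closest to $x^\star$. We say that (1) *succeeds* if $e=0$, that is, if $x^\star$ is a solution. We use the same convention for BP and Mod-CS.

**Proposition 2 ([17, Th. 27.4]).** *Let $f:\mathbb R^n\to\mathbb R$ be convex. Then $x^\star$ minimizes $f$ subject to $Ax=Ax^\star$ if and only if $A^\top\lambda\in\partial f(x^\star)$ for some $\lambda$.*

The following standard fact shows that success usually means unique recovery.

**Lemma 3.** *Fix $\beta$ and a pair with $\bar h\ge1$. For Lebesgue-almost every $A$, if (1) succeeds then $x^\star$ is its unique solution.*

### B. The Five Types of Components

Put

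$$\theta=\frac{1-\beta}{1+\beta}\in(-1,1).$$

After division by $1+\beta$, the subdifferential at $x^\star$ of the objective in (1) is a box $Q=I_1\times\dots\times I_n$. The table gives its sides. Negating $(x_i^\star,w_i)$ replaces $I_i$ by $-I_i$.

| Type | Condition | $I_i$ |
|---|---|---|
| null | $x_i^\star=w_i=0$ | $[-1,1]$ |
| false positive | $x_i^\star=0<w_i$ | $[-1,\theta]$ |
| exact match | $x_i^\star=w_i>0$ | $[\theta,1]$ |
| good | $0<x_i^\star<w_i$ | $\{\theta\}$ |
| bad | $x_i^\star>\max(0,w_i)$ | $\{1\}$ |

By Proposition 2, success means that the row space of $A$ meets $Q$. For Mod-CS, the sides of the box are $\{0\}$ on $T$, the sign of the signal on its support outside $T$, and $[-1,1]$ elsewhere.

Exchanging the right endpoints of a false positive and an exact match produces a null component and a good component. We will see that the row space cannot detect such an exchange on average.

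## IV. MAIN RESULTS

### A. Definitions and Preliminary Results

**Definition 4.** A *model* is a law for $(x^\star,w)$ under which the $n$ pairs $(x_i^\star,w_i)$ are independent. The pairs need not be identically distributed, and may be deterministic. A random matrix is always independent of them. Set

$$b_i=\mathbb P(i\text{ is bad}),\quad s_i=\mathbb P(x_i^\star\ne0),\quad d_i=\mathbb P(x_i^\star\ne w_i),\quad\rho_i=\tfrac12(s_i+d_i).$$

A model is *symmetric* if each pair has the same law as its negative. It is *balanced* if $s_i=d_i$ for all $i$. Its *reduced model* is a symmetric model in which component $i$ is bad, good or null with probabilities $b_i$, $\rho_i-b_i$ and $1-\rho_i$.

Note that $\sum_i b_i=\mathbb E\bar h$ and $\sum_i\rho_i=\mathbb E(s+\xi/2)$. Also, $d_i-s_i$ is the probability of a false positive minus that of an exact match.

**Lemma 5 (Exchange).**

1) *Let $F:\mathbb R^n\to(-\infty,\infty]$ be proper, closed and convex. Let $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ be independent random convex functions, and put $\Psi(v)=F(v)+\sum_i\phi_i(v_i)$. For each $\varepsilon>0$, the law of the minimizer of $\Psi(v)+\varepsilon\|v\|_2^2$ depends on the $\phi_i$ only through the laws of the individual right derivatives $\phi_i'(t+)$, $t\in\mathbb R$. The same holds for the least-norm minimizer of $\Psi$, provided $\Psi$ almost surely has a minimizer.*

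2) *Let $[\ell_i,r_i]$ be independent random bounded intervals, and fix $A$. The probability that the row space of $A$ meets $\prod_i[\ell_i,r_i]$ depends only on the laws of the individual endpoints $\ell_i$ and $r_i$.*

### B. The Reconstruction Error

Write $w_i^+=\max(w_i,0)$ and $w_i^-=\min(w_i,0)$.

**Theorem 6 (Law of the error).** *Fix $\beta>0$. Call two models equivalent if, for every $i$, each of the following random variables separately has the same law under both:*

$$x_i^\star,\quad x_i^\star-w_i,\quad x_i^\star-w_i^+\qquad(\beta\ne1);$$

$$x_i^\star-w_i^+,\quad x_i^\star-w_i^-\qquad(\beta=1).$$

1) *Under equivalent models, the error vector has the same law, for every fixed $A$ and $\eta$, in each of (1), (3) and (4).*

2) *Conversely, suppose the error of (4) has the same law under two models for $A=I$, one value of $\kappa$, and all $\eta$. Then the models are equivalent.*

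For example, if $0\le x_i^\star\le w_i$, only the laws of $x_i^\star$ and of $w_i-x_i^\star$ matter. Their dependence is irrelevant. In one model, let each pair be $(0,0)$ or $(1,2)$ with equal probability. In another, let it be $(0,1)$ or $(1,1)$ with equal probability. The first prior determines the signal, while the second is constant. Yet the errors have the same law for every $A$, $\eta$ and $\beta$.

The next statement involves no randomness.

**Corollary 7 (Coin flips).** *Fix $A$, $\eta$, $(x^\star,w)$, $\beta=1$, and one of (1), (3), (4). For each $S\subseteq\mathcal B$, modify the pair in two ways:*

- (a) *negate $(x_i^\star,w_i)$ for $i\in S$;*
- (b) *replace $(x_i^\star,w_i)$ by the good component $(|w_i|,2|w_i|)$ for $i\in S$, and by $(0,0)$ for $i\in\mathcal B\setminus S$.*

*The $2^p$ error vectors from (a) are a rearrangement of the $2^p$ error vectors from (b). In particular, (1) succeeds for as many sign patterns on $\mathcal B$ as there are sets $S\subseteq\mathcal B$ for which Mod-CS with $T=\mathcal H\cup S$ succeeds on $x^\star_{\bar{\mathcal H}}$.*

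This makes precise the comparison with Mod-CS observed in [1], where the prior is improved by scaling it to $cw$. Suppose $w_ix_i^\star\ge0$ for all $i$, $c$ is large, and the columns have independent random signs. Then (1), with prior $cw$ and $\beta=1$, succeeds exactly as often as Mod-CS does after *each false positive has been removed from $\operatorname{supp}w$ with probability one half*.

### C. Exact Recovery with Arbitrary Matrices

**Theorem 8.** *Fix any matrix $A$ and a symmetric model. Let $P(\beta)$ be the probability that (1) succeeds.*

1) *$P(\beta)$ depends on the model only through $(b_i,s_i,d_i)_{i\le n}$.*

2) *$P(1)$ depends only on $(b_i,\rho_i)_{i\le n}$, and equals its value under the reduced model. If the model is balanced, the same holds for every $P(\beta)$.*

3) *If the model is balanced, then $1-P(1)\le2\,(1-P(\beta))$ for every $\beta$. The constant 2 cannot be lowered.*

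The same exchange relates the two classical versions of BP.

**Corollary 9.** *Let $x^\star\ge0$. Suppose the law of $A$ is invariant under sign changes of the columns outside $\operatorname{supp}x^\star$. Then BP with the constraint $x\ge0$ has the same success probability as ordinary BP after each of those columns is deleted independently with probability one half.*

### D. Gaussian Matrices and the Choice of β

Now let $A$ have i.i.d. standard Gaussian entries. Let $P_m(\beta)$ be the probability that $x^\star$ is the unique solution of (1). For independent standard Gaussian $G\in\mathbb R^{\mu\times\nu}$ and $g\in\mathbb R^\mu$, define

$$\Gamma_{\mu,\nu}=\inf\{\|z\|_1:Gz=g\}.$$

Here $\inf\emptyset=\infty$, and $\Gamma_{\mu,\nu}=0$ if $\mu\le0$.

**Theorem 10.** *Consider a model with $b_i=1$ for some $i$. Let $\bar K$ and $K$ be the numbers of bad and good components in its reduced model, drawn independently of the variables $\Gamma_{\mu,\nu}$.*

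1) *If $\beta=1$, or if the model is balanced, then*

$$P_m(\beta)=\mathbb P\Big(\Gamma_{m-\bar K-K+1,\;n-\bar K-K}\ \ge\ \sqrt{\bar K+\theta^2K}\Big).\tag{5}$$

2) *If the model is balanced, $P_m(\beta)$ is a nonincreasing function of $|\log\beta|$. It is strictly decreasing if $m<n$ and $\mathbb P(K\ge1,\ \bar K+K\le m)>0$.*

3) *If $d_i\le s_i$ for all $i$, no $\beta<1$ is better than $\beta=1$. If $d_i\ge s_i$ for all $i$, no $\beta>1$ is better than $\beta=1$.*

A model with no surely bad component is covered by conditioning on $\bar{\mathcal H}$, whenever that set is nonempty. This conditioning preserves independence and balance.

**Theorem 11.** *Fix a pair with $\bar h\ge1$ and $p\ge1$, and let $\bar h+h\le m<n$. Then*

$$P_m'(1)=-c\,\xi,$$

*where $c>0$ depends only on $(m,n,\bar h,h,p)$. In particular, $\beta=1$ is not optimal if $\xi\ne0$.*

**Corollary 12.** *Suppose the set of bad components is fixed and nonempty, the other components are i.i.d., and $\bar h\le m<n$. Then $\beta=1$ maximizes $P_m$ if and only if $\mathbb E\xi=0$.*

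*Remark.* By (2), the failure probability at $\beta=1$ is at least $2^{-p}$ whenever $m\le h+p$. Hence the success probability $1-\exp(-\frac12(m-\sqrt m)^2)$ printed in [1, Th. 1] is too large in general. A counterexample is $n=200$, $\bar h=1$, $h=0$, 100 exact matches, no false positives, and $m=76$. This does not affect the Gaussian-width bounds of [1].

## V. PROOF OF MAIN RESULTS

### A. Auxiliary Results

*Proof of Lemma 3.* Let $q(v)=\max_{u\in Q}u^\top v$. The objective is piecewise linear. So success means $q\ge0$ on $\ker A$, and uniqueness means $q>0$ on $\ker A\setminus\{0\}$. A bad component provides a vector $z$ with $q(z)<0$.

For almost every $A$, the restriction of $A$ to the span of each face of the polyhedral cone $\{q\le0\}$ has full rank. Fix such an $A$, and suppose $0\neq v\in\ker A$ has $q(v)\le0$. Let $E$ be the face containing $v$ in its relative interior. The restriction of $A$ to $\operatorname{span}E$ is not injective, so it is onto $\mathbb R^m$.

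Choose $z'\in\operatorname{span}E$ with $Az'=Az$. For small $t>0$, the vector $v-tz'+tz$ lies in $\ker A$, and

$$q(v-tz'+tz)\le q(v-tz')+t\,q(z)<0.$$

Thus (1) does not succeed. ∎

*Proof of Lemma 5.* 1) Take two independent families $(\phi_i)$ and $(\tilde\phi_i)$ with the same laws of right derivatives at each point. We replace $\phi_k$ by $\tilde\phi_k$ for one index at a time. It suffices to show that one replacement preserves the law of the minimizer, conditionally on the other $n-1$ functions. Call these functions $\psi_i$, $i\ne k$, and set

$$g(t)=\inf\Big\{F(v)+\varepsilon\|v\|_2^2+\sum_{i\ne k}\psi_i(v_i)\ :\ v_k=t\Big\}.$$

The function in braces is closed and strongly convex. Hence, for $t\in\operatorname{dom}g$, the infimum is attained at a unique point $V(t)$, which is a Borel function of $t$. Moreover, $g$ is strictly convex on its domain. The full minimizer is $V(\hat t)$, where $\hat t$ is the unique minimizer of $g+\phi_k$. Neither $g$ nor $V$ depends on $\phi_k$.

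For $t\notin\operatorname{dom}g$, set $g'(t+)=-\infty$ if $t$ is to the left of the domain, and $+\infty$ if it is to the right. Then, for every $t$,

$$\hat t\le t\quad\Longleftrightarrow\quad\phi_k'(t+)\ge-g'(t+).\tag{6}$$

The distribution function of $\hat t$ at $t$ is therefore determined by the law of $\phi_k'(t+)$. So the replacement preserves the law of $\hat t$, and hence that of $V(\hat t)$.

Now suppose $\Psi$ has a least-norm minimizer $v_0$, and let $v_\varepsilon$ be the regularized minimizer. Comparing their objective values gives

$$\|v_\varepsilon\|_2\le\|v_0\|_2,\qquad\Psi(v_\varepsilon)\le\Psi(v_0)+\varepsilon\|v_0\|_2^2.$$

By lower semicontinuity, every cluster point of $v_\varepsilon$ as $\varepsilon\downarrow0$ equals $v_0$. Thus $v_\varepsilon\to v_0$ almost surely, and equality of laws passes to the limit.

2) Let $F$ be zero on $\ker A$ and $+\infty$ elsewhere, and let $\phi_i(t)=\max(\ell_it,r_it)$. Then $\phi_i'(t+)$ equals $\ell_i$ for $t<0$ and $r_i$ for $t\ge0$. By Proposition 2, $v_\varepsilon=0$ exactly when the row space meets the box. Apply part 1. ∎

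**Lemma 13.** *Let $A$ be standard Gaussian. Suppose a box has $k$ sides that are single points, forming a vector $u\ne0$, and that its other sides are $[-1,1]$. The row space of $A$ meets the box with probability $\mathbb P(\Gamma_{m-k+1,n-k}\ge\|u\|_2)$.*

*Proof.* Put the single points first. The row space meets the box if and only if

$$u^\top v'+\|z\|_1\ge0\quad\text{for all }(v',z)\in\ker A,\quad v'\in\mathbb R^k.$$

By rotation invariance in the first $k$ coordinates, we may assume $u=(\|u\|_2,0,\dots,0)$. Coordinates $2,\dots,k$ then carry no penalty. Eliminate them by projecting onto the orthogonal complement of their columns, as in [8]. This complement has dimension $\max(m-k+1,0)$.

The first column and the last $n-k$ columns project to independent standard Gaussians $g$ and $G$. The condition becomes $\|u\|_2\,t+\|z\|_1\ge0$ whenever $tg+Gz=0$. Only $t<0$ matters, and scaling to $t=-1$ gives the claim. ∎

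### B. Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* In the variable $v=x-x^\star$, each problem has the form of Lemma 5. For (1) and (3), $F$ is the convex indicator of $\{v:\|Av-\eta\|_2\le\sigma\}$. For (4), $F(v)=\kappa\|Av-\eta\|_2^2$. In all cases,

$$\phi_i(t)=|t-\alpha_i|+\beta|t-\gamma_i|,\qquad\alpha_i=-x_i^\star,\quad\gamma_i=w_i-x_i^\star.$$

The function $F$ does not depend on $(x^\star,w)$, and $e$ is the least-norm minimizer. We have

$$\phi_i'(t+)=-1-\beta+2\cdot\mathbf 1\{\alpha_i\le t\}+2\beta\cdot\mathbf 1\{\gamma_i\le t\}.$$

If $\beta\ne1$, the four possible values are distinct. The law of $\phi_i'(t+)$ then determines, and is determined by,

$$\mathbb P(\alpha_i\le t),\quad\mathbb P(\gamma_i\le t),\quad\mathbb P(\max(\alpha_i,\gamma_i)\le t).$$

If $\beta=1$, the possible values are $-2,0,2$. The law then determines, and is determined by,

$$\mathbb P(\max(\alpha_i,\gamma_i)\le t),\quad\mathbb P(\min(\alpha_i,\gamma_i)\le t).$$

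Now $\max(\alpha_i,\gamma_i)=w_i^+-x_i^\star$ and $\min(\alpha_i,\gamma_i)=w_i^--x_i^\star$. So two models are equivalent exactly when all the laws of $\phi_i'(t+)$ agree. Part 1 follows from Lemma 5.

For part 2, when $A=I$, the coordinate $e_i$ minimizes $\kappa(t-\eta_i)^2+\phi_i(t)$. As in (6),

$$\mathbb P(e_i\le t)=\mathbb P\big(\phi_i'(t+)\ge2\kappa(\eta_i-t)\big).$$

Varying $\eta_i$ recovers the law of $\phi_i'(t+)$. ∎

*Proof of Corollary 7.* Choose $S$ uniformly, so that (a) and (b) define models. Fix $i\in\mathcal B$ and let $c=|w_i|$. Under (a), the vector $(x_i^\star-w_i^+,\ x_i^\star-w_i^-)$ is $(-c,0)$ or $(0,c)$ with equal probability. Under (b), it is $(-c,c)$ or $(0,0)$ with equal probability.

The marginals agree, so Theorem 6 gives equal error laws. Each law assigns weight $2^{-p}$ to every entry of its list. The lists therefore agree up to order.

Finally, the box of the pair in (b) is the box of Mod-CS with $T=\mathcal H\cup S$ at $x^\star_{\bar{\mathcal H}}$. ∎

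### C. Proofs of Theorem 8 and Corollary 9

*Proof of Theorem 8.* Write $I_i=[\ell_i,r_i]$. By symmetry, $\ell_i$ has the law of $-r_i$. The table in Section III shows that $r_i$ has law

$$\frac{b_i}2\,\delta_{-1}+\frac{s_i-b_i}2\,\delta_{-\theta}+\frac{d_i-b_i}2\,\delta_{\theta}+\Big(1-\rho_i+\frac{b_i}2\Big)\delta_1.$$

Indeed, apart from orientation, the value $\theta$ arises from good components and false positives. The value $-\theta$ arises from good components and exact matches. Each has the required orientation with probability one half.

Lemma 5 gives part 1. If $\theta=0$ or $s_i=d_i$, this law depends on the model only through $(b_i,\rho_i)$. The reduced model has the same values of these parameters, which gives part 2.

For part 3, pass to the reduced model and write its box as $Q_\theta$. Only the good sides, $\{\pm\theta\}$, depend on $\theta$. Negating all good components preserves the law, so $Q_\theta$ and $Q_{-\theta}$ are identically distributed. If the row space meets both boxes, it meets $Q_0=\frac12(Q_\theta+Q_{-\theta})$. A union bound gives the inequality.

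For sharpness, take

$$A=\begin{pmatrix}1&0&5/4\\0&1&1\end{pmatrix},$$

with component 1 bad, component 2 good and component 3 null. Success means $|\frac54\epsilon_1+\theta\epsilon_2|\le1$, for independent uniform signs $\epsilon_1,\epsilon_2$. Hence $P(1)=0$, while $P(\frac13)=\frac12$. ∎

*Proof of Corollary 9.* By linear programming duality, nonnegative BP succeeds exactly when the row space meets the product of $\{1\}$ on the support and $(-\infty,1]$ elsewhere.

Truncate each half-line to $[-L,1]$, with $L\ge1$. By the assumed invariance, we may replace these intervals independently by $[-L,1]$ or $[-1,L]$, with equal probability. By Lemma 5, applied conditionally on $A$, we may use $[-1,1]$ or $[-L,L]$ instead.

As $L\to\infty$, the events on both sides increase. In the limit, a column assigned $[-L,L]$ imposes no constraint, which is the same as deleting it. ∎

### D. Proofs of Theorems 10 and 1

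*Proof of Theorem 10.* By Lemma 3, $P_m(\beta)$ is the probability of success. Negating a pair $(x_i^\star,w_i)$ has the same effect on success as negating column $i$. We may therefore assume that the model is symmetric.

In the cases covered by part 1, Theorem 8 lets us pass to the reduced model. Its box has $\bar K$ sides $\{\pm1\}$, has $K$ sides $\{\pm\theta\}$, and has $[-1,1]$ elsewhere. Lemma 13 gives (5).

For part 2, note that $|\theta|=\tanh(\frac12|\log\beta|)$, so (5) gives monotonicity. If $1\le\mu\le\nu$, then for almost every $G$ the variable $\Gamma_{\mu,\nu}$ is a norm of the Gaussian vector $g$. Its tail probability is thus strictly decreasing on $(0,\infty)$. In (5), the condition $1\le\mu\le\nu$ reads $\bar K+K\le m<n$. This proves strictness.

For part 3, let $d_i\le s_i$ for all $i$, and let $\beta<1$, so that $\theta>0$. Replacing an exact match $(c,c)$ by the false positive $(0,-c)$ enlarges its interval, since $[\theta,1]\subset[-\theta,1]$. Make these replacements independently, with probabilities chosen to balance the model. This preserves $b_i$ and $\rho_i$. Writing $\tilde P_m$ for the new success probability, we obtain

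$$P_m(\beta)\le\tilde P_m(\beta)\le\tilde P_m(1)=P_m(1).$$

If $d_i\ge s_i$ and $\beta>1$, the inclusion is reversed, and we replace false positives by exact matches. ∎

*Proof of Theorem 1.* For the first identity, average Corollary 7 over $A$, using invariance under column sign changes. Lemma 3 converts success into uniqueness. It applies to Mod-CS as well, because uniqueness depends only on the box.

For a fixed pair, the reduced model has $\bar K=\bar h$ and $K=h+B$. By Lemma 13, the right side of (5) at $\theta=0$, given $B$, is the success probability of BP with $m-h-B$ rows, $n-h-B$ columns and sparsity $\bar h$. This probability is zero if $m-h-B\le0$. Success is monotone in the number of rows, so (2) follows. ∎

### E. Proofs of Theorem 11 and Corollary 12

*Proof of Theorem 11.* After changing column signs, the sides of $Q$ are as follows: $\{1\}$ for bad components, $\{\theta\}$ for good ones, $[-\theta,1]$ for false positives, $[\theta,1]$ for exact matches, and $[-1,1]$ for null ones.

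Let $\Phi(\tau)$, with $\tau=(\tau_0,\dots,\tau_p)$, be the probability that the row space meets the following box. Its good sides are $\{\tau_0\}$, its $j$th boundary side is $[-\tau_j,1]$, and its other sides are unchanged. Then $\Phi$ is even in $\tau_0$ and symmetric in $\tau_1,\dots,\tau_p$.

*Smoothness.* Let $a_*$ be a bad column, so that every feasible $\lambda$ has $a_*^\top\lambda=1$. For the $j$th boundary column $a$,

$$a^\top\lambda\in[-\tau_j,1]\iff\Big(\frac{a+\tau_ja_*}{1+\tau_j}\Big)^{\!\top}\lambda\in[0,1].$$

For a good column $a$, the constraint is $(a-\tau_0a_*)^\top\lambda=0$. Hence $\Phi(\tau)=\mathbb P(AL_\tau\in\mathcal E)$, where $\mathcal E$ is a fixed Borel set, $L_\tau$ is smooth in $\tau$, and $L_0=I$. Differentiating the Gaussian density of $AL_\tau$ shows that $\Phi$ is smooth near $0$.

Since $d\theta/d\beta=-\frac12$ at $\beta=1$, the chain rule and the symmetries of $\Phi$ give

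$$P_m'(1)=-\tfrac12\,\xi\;\partial_{\tau_1}\Phi(0).$$

*Positivity.* Let $a$ be the first boundary column. Let $\Lambda$ be the set of $\lambda$ that satisfy all the other constraints at $\tau=0$. The other $n-1\ge m$ columns almost surely span $\mathbb R^m$, so $\Lambda$ is compact.

The set $\Lambda$ is nonempty with positive probability. Indeed, the $\bar h+h\le m$ equality constraints almost surely have a solution $\lambda_0\ne0$. Each remaining column independently satisfies its constraint at $\lambda_0$ with positive probability.

When $\Lambda\ne\emptyset$, the interval $\{a^\top\lambda:\lambda\in\Lambda\}$ meets $[-t,1]$ but not $[0,1]$ exactly when its maximum $Z$ lies in $[-t,0)$. Write $a=\zeta a_*/\|a_*\|_2+a'$, with $a'\perp a_*$. Then

$$Z=\frac{\zeta}{\|a_*\|_2}+\max_{\lambda\in\Lambda}a'^\top\lambda.$$

Conditionally on $a'$ and the other columns, $Z$ is a nondegenerate Gaussian variable. Fatou's lemma gives

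$$\partial_{\tau_1}\Phi(0)=\lim_{t\downarrow0}\,t^{-1}\,\mathbb P(\Lambda\ne\emptyset,\ -t\le Z<0)>0.\qquad∎$$

*Proof of Corollary 12.* If $\mathbb E\xi=0$, the model is balanced, and Theorem 10 applies.

Otherwise, condition on $(h,p)$. When $p\ge1$, the conditional mean of $\xi$ has the same strict sign as $\mathbb E\xi$. If also $\bar h+h\le m$, Theorem 11 shows that the contribution to $P_m'(1)$ has the opposite sign.

The remaining cases contribute zero. For $\bar h+h>m$, the equality constraints almost surely have no solution, whatever $\beta$ is. For $p=0$, Lemma 13 shows that the probability is a smooth even function of $\theta$, with smoothness obtained as in the preceding proof.

The event $\{h=0,\ p\ge1\}$ has positive probability. Hence $P_m'(1)\ne0$. ∎

## VI. CONCLUSION

The quality measures of [1] were introduced to state bounds, but they also govern exact probabilities. At $\beta=1$, a boundary component with a random sign acts as a good or a null component according to a fair coin, for every matrix and also under noise. Our probabilistic identities require independence across components and, where solutions are not unique, the tie convention of Section III.

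One case remains open. For a fixed pair with $\xi=0$ and a Gaussian matrix, Theorem 11 makes $\beta=1$ a critical point of the success probability. We have not proved that it is a global maximum.
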